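\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\tW{\mathsf{W}}
\newcommand\tI{\mathsf{I}}
\newcommand\tR{\mathsf{R}}
\newcommand\tL{\mathsf{L}}
\newcommand\reach{\to^{*}}
\newcommand\up{{\uparrow}}
\newcommand\dn{{\downarrow}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof}:}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Zero-Sum Pavlovian Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Pavlovian population protocol, two agents that meet play a game. An
agent keeps its strategy if its payoff reaches a threshold $\Delta$, and
adopts a best response otherwise. Bournez et al.\ proved that agents playing
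several games at once can compute every semilinear predicate.

We ask what can be computed when the interests of the two players are exactly
opposed.

We show that, up to finitely many inputs, single zero-sum games compute
exactly the Boolean combinations of the predicates $[x_\sigma\ge k]$, and that
for $\Delta>0$ they can at most detect which letters are present. No family of
zero-sum games played at once with a common threshold computes majority with
abstentions, whatever the output function. Finally, for a single arbitrary
game computing $[x_\sigma\ge m x_\tau]$, the least possible number of outcomes
that are not zero-sum is $\Theta(\log m)$, and the least possible number of
outcomes that satisfy both players is $\Theta(\log^2 m)$.
\end{abstract}

\section{Introduction}

Population protocols \cite{AADFP} describe anonymous finite-state agents that
meet in pairs, in an order they do not control, and must come to agree on a
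property of their inputs. The properties they can decide are the semilinear
predicates \cite{AADFP,AAER}.

A meeting can also be read as a round of a two-player game whose strategies
are the states. Under the \emph{Pavlovian} behavior, a player whose payoff is
at least a threshold $\Delta$ keeps its strategy, and any other player moves to
a best response. Bournez, Chalopin, Cohen, Koegler and Rabie \cite{BCCKR}
computed threshold and modulo predicates in this way. They deduced that
\emph{multi-protocols}, in which several games are played at each meeting,
compute all semilinear predicates.

Their games rely on outcomes about which the two players agree. When both are
dissatisfied, a unit of weight passes from one to the other. When both are
satisfied, each waits for a more suitable partner. We ask whether such
agreement is necessary: what can a population compute by playing
\emph{zero-sum} games?

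A zero-sum game retains one of the two kinds of agreement, depending on the
sign of $\Delta$. If $\Delta\le0$, at most one player moves, and a single game
falls under the known limits of one-way communication. Those limits do not
apply when $\Delta>0$, since both players may then move. Nor do they apply to
multi-protocols, since each player may move in a different game.

We prove that, on large populations, single zero-sum games compute exactly the
Boolean combinations of the predicates $[x_\sigma\ge k]$. The two-way regime
$\Delta>0$ turns out to be the weaker one: it cannot tell one occurrence of a
letter from two in a large population. We then show that the theorem of
\cite{BCCKR} fails for zero-sum multi-protocols, for every value of their
common threshold. Lastly we determine, up to a constant factor, how many
outcomes of a single game must depart from zero-sum in order to compute
$[x_\sigma\ge mx_\tau]$.

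Sections~\ref{sec:pp} to~\ref{sec:from} fix the model, and
Section~\ref{sec:main} states the results. Section~\ref{sec:count} deals with
counting predicates. Section~\ref{sec:weights} shows that comparing counts
requires a conserved weight. We treat positive thresholds in
Section~\ref{sec:pos}, multi-protocols in Section~\ref{sec:multi}, and ratio
predicates in Section~\ref{sec:ratio}.

\medskip
\noindent\textbf{Related Works.}
The model is that of \cite{BCCKR}. The restriction on payoffs studied before
is symmetry: under a variant of the update rule, symmetric games compute
majority but not $[x_\sigma\ge3]$ \cite{Playing,Symmetric}. Alistarh et
al.\ \cite{ACKL} study games among randomly matched agents, with equilibria
rather than predicates as the goal. We know of no earlier work on the
predicates computed by zero-sum games.

Angluin, Aspnes, Eisenstat and Ruppert \cite{AAER} characterized
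\emph{immediate observation} protocols, in which only one of the two agents
changes state. Proposition~\ref{prop:io} below is their argument, and
Proposition~\ref{prop:tower} uses their protocol. An unfinished section in the
source file of \cite{BCCKR}, left out of that paper, also asserts that
Pavlovian rules lose no power in the immediate observation model. Our addition
in this regime is to compute a whole Boolean combination, on large
populations, with one zero-sum game.

Section~\ref{sec:weights} builds on the pumping of stable configurations from
\cite{AAER}, and on saturated configurations as used by Czerner, Esparza and
Leroux \cite{CEL}. The use of Ramsey theory against parties that each see a
part of the input goes back to Chandra, Furst and Lipton \cite{CFL}. The
shifting argument of Section~\ref{sec:multi} is borrowed from Euclidean Ramsey
theory \cite{Kriz}. Protocols with logarithmically many states based on binary
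expansions appear in \cite{BEJ}; we need a Pavlovian one.

\section{Population Protocols}\label{sec:pp}

A protocol consists of a finite set $Q$ of states, a finite alphabet $\Sigma$,
maps $\iota:\Sigma\to Q$ and $\omega:Q\to\{0,1\}$, and a set of transitions
$ab\to a'b'$. A \emph{configuration} is a vector of $\N^Q$, written as a sum
of states. A step applies a transition to two of its agents, and $\reach$
denotes reachability. An \emph{input} is a vector $x\in\N^\Sigma$ of size
$|x|\ge2$. We identify letters with their initial states, and inputs with
initial configurations.

A configuration is \emph{$o$-stable} if all agents have output $o$ in all
configurations reachable from it. The protocol is \emph{correct on $x$} for a
predicate $\psi$ if every configuration reachable from $x$ can reach a
$\psi(x)$-stable one. This is equivalent to the convergence of all fair
executions to $\psi(x)$. The protocol \emph{computes} $\psi$ if it is correct
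on all inputs, and computes $\psi$ \emph{on large populations} if it is
correct on all but finitely many.

A computable predicate is a Boolean combination of predicates
$[\sum a_\sigma x_\sigma\ge k]$ and $[\sum a_\sigma x_\sigma\equiv b \bmod k]$
with integer coefficients \cite{AAER}. The same holds if $\psi$ is only
computed on large populations: a product construction then computes
$\psi\wedge[|x|\ge N]$ for large $N$. A \emph{counting predicate} is a Boolean
combination of predicates $[x_\sigma\ge k]$.

We use Dickson's lemma in the following form: every infinite sequence in
$\N^Q$ has a subsequence along which each coordinate is constant or strictly
increasing. A configuration contained in an $o$-stable one is $o$-stable. The
configurations that are not $o$-stable thus form an upward closed set, which
has finitely many minimal elements. This gives the \emph{truncation property}
of \cite{AAER}: there is $N_0$ such that, if $C$ is $o$-stable and
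$C(q)\ge N_0$, then $C+nq$ is $o$-stable for all $n$.

\section{Game Theory}\label{sec:games}

A game is played by an \emph{initiator} and a \emph{responder}, with the same
finite set $Q$ of strategies. When the initiator plays $a$ and the responder
plays $b$, they receive $A(a,b)$ and $B(a,b)$ respectively. We call this
outcome the \emph{cell} $(a,b)$, in row $a$ and column $b$. The \emph{defect}
of the game is the number of cells with $A(a,b)+B(a,b)\ne0$. The game is
\emph{zero-sum} if its defect is $0$.

We write $f(a)$ for a best response of the responder to $a$, that is, a
maximizer of $B(a,\cdot)$. Likewise $g(b)$ is a maximizer of $A(\cdot,b)$. In
a zero-sum game, $(a,f(a))$ is a worst cell of row $a$ for the initiator, and
$(g(b),b)$ is a worst cell of column $b$ for the responder.

\section{From Zero-Sum Games To Population Protocols}\label{sec:from}

\begin{definition}[Protocol of a Game \cite{BCCKR}]
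Fix a game and a threshold $\Delta$. A player \emph{wins} in a cell if its
payoff is at least $\Delta$, and \emph{loses} otherwise. The protocol of the
game has the following transitions, for all choices of best responses.
\[
\begin{array}{|c|l|l|}
\hline
\mbox{type of }(a,b) & \mbox{winners} & \mbox{transition}\\
\hline
\tW & \mbox{both} & ab\to ab\\
\tI & \mbox{the initiator only} & ab\to a\,f(a)\\
\tR & \mbox{the responder only} & ab\to g(b)\,b\\
\tL & \mbox{neither} & ab\to g(b)\,f(a)\\
\hline
\end{array}
\]
The game computes $\psi$ if this protocol does, for some $\iota$ and $\omega$.
\end{definition}

\begin{definition}[Multi-Protocol \cite{BCCKR}]
Given $h$ games and a threshold $\Delta$, a state of the multi-protocol is a
tuple of $h$ strategies, one per game. Two agents that meet perform a
transition in every game, with the same initiator. The output is an arbitrary
function of the tuple.
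\end{definition}

A zero-sum game has no $\tL$ cell if $\Delta\le0$, and no $\tW$ cell if
$\Delta>0$. Our impossibility results allow ties between best responses. The
protocols we construct are deterministic, and the next criterion spares us
their matrices.

\begin{proposition}\label{prop:realize}
Label each cell $\tW$, $\tI$ or $\tR$. Let a state $f(a)$ be given for each
row containing an $\tI$, and a state $g(b)$ for each column containing an
$\tR$. Suppose that
\begin{enumerate}
\item each cell $(g(b),b)$ is labeled $\tI$;
\item each cell $(a,f(a))$ is labeled $\tR$ if row $a$ contains an $\tR$, and
$\tW$ otherwise.
\end{enumerate}
Then the corresponding transitions are those of a zero-sum game with
$\Delta=-1$.
\end{proposition}

\begin{proof}
Give $A$ the values $0$, $3$, $-3$ on the cells labeled $\tW$, $\tI$, $\tR$.
Add $1$ on the cells $(g(b),b)$ and subtract $1$ on the cells $(a,f(a))$; these
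two sets are disjoint. Let $B=-A$. Every cell has the required type. Moreover
$g(b)$ is the unique maximizer of $A$ in its column, and $f(a)$ the unique
minimizer in its row.
\end{proof}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{th:main}
The following properties of a predicate $\psi$ are equivalent:
\begin{enumerate}
\item one zero-sum game, with some threshold, computes $\psi$ on large
populations;
\item $\psi$ is a Boolean combination of predicates computed by zero-sum games;
\item $\psi$ is a counting predicate.
\end{enumerate}
\end{theorem}

The restriction to large populations cannot be removed from the first item
(Appendix~\ref{app:small}). For positive thresholds we prove a stronger bound.

\begin{theorem}\label{th:pos}
If a zero-sum game with $\Delta>0$ computes $\psi$ on large populations, then
for all sufficiently large $|x|$ the value $\psi(x)$ depends only on the set
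of letters that occur in $x$.
\end{theorem}

A multi-protocol need not be a Boolean combination. None of its games has to
converge on its own, and the answer may lie in the correlations between them.
Even so, zero-sum multi-protocols do not compute all semilinear predicates.

\begin{theorem}\label{th:multi}
For every $\Delta$, no multi-protocol of zero-sum games with common threshold
$\Delta$ computes $[x_\sigma\ge x_\tau]$ over the alphabet
$\{\sigma,\tau,\nu\}$. For $\Delta\le0$ this already holds over
$\{\sigma,\tau\}$.
\end{theorem}

The last theorem concerns arbitrary games and thresholds.

\begin{theorem}\label{th:ratio}
As $m\to\infty$, a single game that computes $[x_\sigma\ge mx_\tau]$, even
only on large populations, has defect $\Omega(\log m)$, has $\Omega(\log m)$
cells of type $\tL$, and has $\Omega(\log^2m)$ cells of type $\tW$. Over
$\{\sigma,\tau\}$, a game with $O(\log m)$ strategies computes this predicate
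and meets the three bounds up to constant factors.
\end{theorem}

Theorem~\ref{th:main} follows from Theorem~\ref{th:pos} and the three
propositions of the next section.

\section{Counting Predicates}\label{sec:count}

\begin{proposition}\label{prop:io}
A predicate computed on large populations by a zero-sum game with
$\Delta\le0$ is a counting predicate.
\end{proposition}

\begin{proof}
Let $x_\sigma$ be large, and run $x$ to a stable configuration. At least $N_0$
agents with input $\sigma$ end in a common state $q$. Choose one of them, and
add a new agent with input $\sigma$. Whenever the chosen agent changes state,
its partner does not, so the new agent can at once repeat the interaction. It
ends in $q$ and affects nobody else. By truncation, $\psi(x+\sigma)=\psi(x)$.
\end{proof}

\begin{proposition}\label{prop:tower}
For $k\ge1$, a zero-sum game computes $[x_\sigma\ge k]$.
\end{proposition}

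\begin{proof}
Take $Q=[0,k]$, send $\sigma$ to $1$ and the other letters to $0$, and let
only $k$ have output $1$. For $1\le i<k$, label $(i,i)$ with $\tI$ and put
$f(i)=i+1$. For $i<k$, label $(k,i)$ with $\tI$, and put $f(k)=k$. All other
cells are $\tW$, and Proposition~\ref{prop:realize} applies. Until $k$
appears, an occupied level stays occupied. Hence $k$ appears in a fair
execution exactly when $x_\sigma\ge k$, and it then spreads to all agents.
\end{proof}

\begin{proposition}\label{prop:single}
Every counting predicate is computed on large populations by one zero-sum game.
\end{proposition}

The difficulty is that a loser forgets its state, and that a winner has only
two states to offer. We let a few \emph{keepers} hold the input. The other
agents are \emph{workers}: they collect what the keepers hold, and cycle
through a list of states to offer.

\medskip
\begin{proof}
Choose $k\ge2$ such that $\psi(x)$ depends only on the numbers
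$\min(x_\sigma,k)$. A \emph{fact} is an element of $\Phi=\Sigma\times[1,k]$.
Let $T(x)=\{(\sigma,i)\in\Phi: i\le x_\sigma\}$, and choose
$\chi:2^\Phi\to\{0,1\}$ with $\chi(T(x))=\psi(x)$.

The keeper states are $[\phi,o]$, for $\phi\in\Phi$ and $o\in\{0,1\}$, with
output $o$. The worker states are $c(T,j)$ and $d(T,j)$, for $T\subseteq\Phi$
and $j$ modulo $J=2|\Phi|+2^{|\Phi|}$. Such a worker \emph{knows} $T$ and has
output $\chi(T)$. Let $t_0,\dots,t_{J-1}$ list the keeper states and the
states $d(T,0)$. Put $\iota(\sigma)=[(\sigma,1),0]$ and
\[
\begin{array}{ll}
f([(\sigma,i),o])=[(\sigma,i+1),o]\ \mbox{ for } i<k, & f(c(T,j))=t_j,\\
f([(\sigma,k),o])=d(\emptyset,0), & g(c(T,j))=d(T,j),\\
g([\phi,o])=c(\{\phi\},j)\ \mbox{ where } t_j=[\phi,1-o],\quad
 & f(d(T,j))=c(T,j+1).
\end{array}
\]
The cells other than $\tW$ are the following.
{\small
\[
\begin{array}{|c|l|l|l|c|}
\hline
\mbox{rule}&\mbox{initiator}&\mbox{responder}&\mbox{condition}&\mbox{type}\\
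\hline
1&[\phi,o]&[\phi,o']&&\tI\\
2&[(\sigma,k),o]&c(T,j)&|T|=1&\tI\\
3&d(T,j)&[\phi,o]&\phi\notin T&\tR\\
4&d(T,j)&d(T',j')&&\tI\\
5&d(T,j)&c(T,j)&&\tI\\
6&d(T',j')&c(T,j)&(T',j')\ne(T,j)&\tR\\
7&c(T,j)&\mbox{a worker $z$ knowing $T'$}&t_j=d(T\cup T',0)\ne z&\tI\\
8&c(T,j)&[\phi,1-o]&t_j=[\phi,o],\mbox{ and }o=\chi(T)\mbox{ or }|T|=1&\tI\\
\hline
\end{array}
\]}
The first condition of Proposition~\ref{prop:realize} holds by rules 5 and 8.
Only the rows $d(T,j)$ contain an $\tR$, and there $(a,f(a))$ falls under rule
6. In the other rows $(a,f(a))$ is $\tW$. So this is the protocol of a
zero-sum game.

Let $|x|\ge k|\Sigma|+3$. For each $\sigma$, the levels $i$ such that some
keeper holds $(\sigma,i)$ form an initial segment of $[1,k]$ that never
shrinks. An agent with input $\sigma$ becomes a worker only if this segment is
$[1,k]$. Consequently all facts held or known belong to $T(x)$, and keepers
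with pairwise distinct facts hold exactly $T(x)$. Also, if there is a worker,
then there is a $d$-worker or a $c$-worker that knows exactly one fact, since
every rule that creates or modifies a worker leaves one of these.

Start from any reachable configuration, and apply rule 1 as long as possible.
There are now at least three workers. Using rule 2 if necessary we obtain a
$d$-worker, and using rule 4 if necessary we also obtain a $c$-worker, which
we call the chief. With a $d$-worker as helper, rules 6 and 5 bring the chief
to any position $j$ without changing what it knows. By rule 7 it can thus turn
all other workers into $d$-workers.

Suppose that the chief knows $T$ and that $\phi\in T(x)\setminus T$. Take two
$d$-workers $u$ and $u'$. Let $u$ copy the knowledge of the chief (rule 6) and
then meet the keeper of $\phi$ (rule 3), so that it knows $\{\phi\}$. Helped
by $u'$, the chief turns $u$ into $d(T\cup\{\phi\},0)$. By rule 4, $u$ turns
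$u'$ into a $c$-worker that knows $T\cup\{\phi\}$, and we repeat with $u'$ as
chief.

Eventually the chief knows $T(x)$. It gives the output $\psi(x)$ to all
keepers by rule 8, and all other workers copy its knowledge by rule 6. Since
$|T(x)|\ge2$, only rules 4 to 7 can apply from then on, and they preserve this
common knowledge. The configuration is $\psi(x)$-stable.
\end{proof}

\section{Conserved Weights}\label{sec:weights}

The protocols of \cite{BCCKR} give each state a weight whose sum is conserved.
We show that this is unavoidable for any protocol that compares counts.

Fix a protocol and an input $y$. Let $S=S(y)$ be the set of states that occur
in configurations reachable from multiples of $y$. By running executions side
by side, we can obtain as many agents as we wish in all states of $S$ at once.
In particular $S$ is \emph{closed}: transitions between states of $S$ produce
states of $S$. For $\xi,\xi'\in\Z^S$, write $\xi\equiv\xi'$ if $\xi-\xi'$ is
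an integer combination of the \emph{effects} $a'+b'-a-b$ of these transitions.

A \emph{weight} is a map $w:S\to\QQ$, extended linearly, that vanishes on all
effects. For $P\subseteq S$, linear algebra gives the following
\emph{duality}: if all weights that vanish on $P$ vanish on $\xi$, then a
positive multiple of $\xi$ is equivalent to a vector of $\Z^P$. A
\emph{perturbation} is an integer combination of the letters occurring in $y$.

\begin{proposition}\label{prop:sat}
Let $\eta_1,\dots,\eta_s$ be perturbations, and let $\xi_i\equiv\eta_i$. For
all large $n$ there is a configuration $E$ such that $ny\reach E$, and
$ny+\eta_i\reach E+\xi_i$ for all $i$.
\end{proposition}

\begin{proof}
Write $\xi_i-\eta_i=\sum_t c_{i,t}\,t$, where $t$ ranges over the effects, and
let $M$ bound all $|c_{i,t}|$. For large $n$ we have $ny\reach D$, where $D$
has very many agents in each state of $S$, and very many agents of each letter
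of $y$ have not interacted. Then $ny+\eta_i\reach D+\eta_i$. Apply each $t$
exactly $M$ times to $D$, and call the result $E$. Applying each $t$ exactly
$M+c_{i,t}$ times to $D+\eta_i$ gives $E+\xi_i$.
\end{proof}

\begin{proposition}\label{prop:weight}
Suppose that the protocol computes $\psi$ on large populations. Let $\eta$ be
a perturbation such that, for each $k\ge1$, we have
$\psi(ny+k\eta)\ne\psi(ny)$ for all large $n$. Then there is a nonempty set
$P\subseteq S$ such that
\begin{enumerate}
\item every weight that vanishes on $P$ vanishes on $y$;
\item some weight vanishes on $P$ but not on $\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $P\subseteq S$ for which this is possible, choose $k_P\ge1$ and
$\xi_P\in\Z^P$ with $k_P\eta\equiv\xi_P$. Apply Proposition~\ref{prop:sat} to
all these pairs, with a large $n$. Choose stable configurations $C_i$ with
$E\reach C_1$ and $C_i+E\reach C_{i+1}$. Extract a subsequence by Dickson's
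lemma, and let $P\ne\emptyset$ be its set of increasing coordinates. If its
first two terms are $C=C_i$ and $C+v=C_{i+r}$, then $v$ has support $P$ and
\[
C+rE\reach C+v .
\]
Thus $v\equiv rny$, which proves the first item.

Let $o$ be the output of $C$. All terms of the subsequence contain $C$, so
they are $o$-stable. Every configuration of $C+\N^P$ is contained in one of
them, so it is $o$-stable too. If the second item fails, then $k_P$ and
$\xi_P$ are defined, by duality. For large $j$ we have $jv+\xi_P\ge0$, and so
\[
C+(j+1)rE+\xi_P\ \reach\ (C+rE)+(jv+\xi_P)\ \reach\ C+(j+1)v+\xi_P .
\]
The left side is reachable from $n'y+k_P\eta$, where $n'=n(i+(j+1)r)$. Hence
$\psi(n'y+k_P\eta)=o$. The same execution without $\xi_P$ gives $\psi(n'y)=o$.
As $j$ is arbitrarily large, this contradicts the hypothesis.
\end{proof}

\section{Positive Thresholds}\label{sec:pos}

In this section the game is zero-sum and $\Delta>0$, so there is no $\tW$
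cell. We first show that weight can then be moved around but never cancelled.

\begin{proposition}\label{prop:three}
Let $w$ be a weight on $S=S(y)$ with at least three values. Then the two
agents exchange their weights in every transition, and every cell
$(a,b)\in S^2$ with $w(a)\ne w(b)$ has type $\tL$.
\end{proposition}

\begin{proof}
Fix any choice of $f$ and $g$, and consider only cells of $S^2$. Conservation
at $(a,b)$ reads
\begin{equation}\label{eq:cons}
\tI:\ w(f(a))=w(b),\qquad \tR:\ w(g(b))=w(a),\qquad
\tL:\ w(f(a))-w(a)=w(b)-w(g(b)).
\end{equation}
Suppose that a row $a$ contains only $\tR$ cells, so that $w(g(b))=w(a)$ for
all $b$. A row $a'$ with $w(a')\ne w(a)$ then contains only $\tI$ and $\tL$
cells, and in that row each of these two types determines $w(b)$. This is
impossible with three values. So the responder loses somewhere in each row,
and $f(S)\subseteq S$. Symmetrically $g(S)\subseteq S$.

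Consider the points $p_a=(w(a),w(f(a)))$ and $q_b=(w(g(b)),w(b))$ of the
plane. By \eqref{eq:cons}, any $p_a$ and $q_b$ lie on a common line that is
horizontal, vertical, or of slope $1$.

No row $a$ consists of $\tI$ cells, so the initiator loses somewhere in it.
Since the game is zero-sum, it loses at $(a,f(a))$. The transition there is
$a\,f(a)\to g(f(a))\,f(a)$, whence $p_a=q_{f(a)}$. Symmetrically
$q_b=p_{g(b)}$. The two families therefore form the same set $\Pi$. Any two
points of $\Pi$ are aligned in one of the three directions, and each
coordinate takes at least three values on $\Pi$.

Take three points of $\Pi$ with distinct abscissae. Two of the three pairs use
the same direction, so the three points lie on a line $\ell$ that is
horizontal or of slope $1$. A point outside $\ell$ is aligned with at most two
points of $\ell$, hence $\Pi\subseteq\ell$. As the ordinate is not constant,
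$\ell$ has slope $1$. So $w(f(a))-w(a)$ and $w(b)-w(g(b))$ equal one constant,
which is $0$ because $f$ maps the finite set $S$ to itself. Both claims now
follow from \eqref{eq:cons}.
\end{proof}

\begin{proposition}\label{prop:homog}
If the game computes $\psi$ on large populations, then all but finitely many
inputs $x$ satisfy $\psi(kx)=\psi(x)$ for every $k\ge1$.
\end{proposition}

\begin{proof}
Otherwise there are infinitely many counterexamples $x$ with a common value
$\psi(x)=o$, large enough for the protocol to be correct on all their
multiples. Call them \emph{bad}. A \emph{limit} is a pair $(D,P)$, with
$\emptyset\ne P\subseteq Q$ and $D\in\N^{Q\setminus P}$, such that for every
$n$ some bad input reaches an $o$-stable configuration $D+v$, where
$v\in\N^P$ has all its entries at least $n$. Limits exist by Dickson's lemma.

Fix a largest $P$ that occurs in a limit, and let $\mathcal D$ be the set of
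all $D$ such that $(D,P)$ is a limit. This set is finite, for otherwise
Dickson's lemma would give a limit with a larger $P$. All configurations of
$\mathcal D+\N^P$ are $o$-stable.

For $D,D'\in\N^{Q\setminus P}$, write $D\Rightarrow D'$ if $D+v\reach D'+v'$
for some $v,v'\in\N^P$. This relation is transitive, is compatible with
addition, and never leads out of $\mathcal D$. As $\mathcal D$ is finite,
\begin{equation}\label{eq:nogrow}
D\in\mathcal D,\ F\ge0\ \mbox{ and }\ D\Rightarrow D+F\quad
\mbox{imply}\quad F=0 .
\end{equation}
In particular $P$ is closed. We distinguish two cases.

\smallskip
\noindent\textbf{Case 1: in $P^2$, some row is all $\tI$ or some column is all
$\tR$.}
By symmetry, let it be the row $p$. Then $f(p)\in P$, so the initiator $p$
wins against a best response, and hence against every state. If $x$ is bad,
then $kx$ reaches a configuration containing $p$, and this agent can turn all
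others into $f(p)$. The result lies in $\N^P$ and is $o$-stable. So
$\psi(kx)=o$ for all $k$, a contradiction.

\smallskip
\noindent\textbf{Case 2: there is no such row or column.}
The initiator loses in some cell of $P^2$, so there is $p\in P$ all of whose
best responses $g(p)$ lie in $P$. Let $\mathcal D_0$ be a terminal strongly
connected component of $(\mathcal D,\Rightarrow)$. Let $Y$ consist of $P$ and
the states that occur in members of $\mathcal D_0$. These states all have
output $o$.

Let $q$ occur in $D\in\mathcal D_0$. If $(q,p)$ had type $\tR$, we would get
$D\Rightarrow D-q$ and then $D-q\Rightarrow D$, contrary to
\eqref{eq:nogrow}. So the responder loses at $(q,p)$, which shows that every
best response $f(q)$ lies in $Y$. Symmetrically every $g(q)$ lies in $Y$. Thus
two states of $Y\setminus P$ produce only states of $Y$. So do a state of $Y$
and a state of $P$, since they occur together in a configuration of
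$\mathcal D_0+\N^P$. Hence $Y$ is closed.

Some bad $x$ reaches a configuration $C\in\N^Y$. Then $kx$ reaches $kC$, which
is $o$-stable. Again $\psi(kx)=o$ for all $k$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:pos}}:
Suppose that $x$ and $x'$ are large, contain the same letters, and satisfy
$\psi(x)\ne\psi(x')$. For rational $t\in[0,1]$, put $z_t=(1-t)x+tx'$ and
$\Psi(t)=\psi(kz_t)$, where $k\ge1$ makes $kz_t$ integral. By
Proposition~\ref{prop:homog}, this does not depend on $k$.

Write $\psi$ as a Boolean combination of threshold and modulo predicates.
Taking $k$ large and sufficiently divisible, we see that $\Psi(t)$ depends
only on the signs of finitely many rational affine functions of $t$. As $\Psi$
is not constant, there are a rational $t$ and a sign $\epsilon$ such that
$\Psi(t+\epsilon s)\ne\Psi(t)$ for all small rational $s>0$. So
Proposition~\ref{prop:weight} applies to an integral multiple $y$ of $z_t$ and
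to $\eta=\epsilon(x'-x)$. Let $w$ be a weight that vanishes on $P$ but not on
$\eta$.

Every transition preserves the multiset of the two weights involved. This is
clear if $w$ has at most two values, and follows from
Proposition~\ref{prop:three} otherwise. So $a\mapsto|w(a)|$ is a weight. It
vanishes on $P$, hence on $y$. Then $w$ vanishes on every letter of $y$, and
$w(\eta)=0$, a contradiction.\hfill$\Box$

\section{Multi-Protocols}\label{sec:multi}

We prove Theorem~\ref{th:multi}. Suppose that a multi-protocol with $h$ games
and state set $Q$ computes $[x_\sigma\ge x_\tau]$. We shall build a rejecting
execution that looks, in each game separately, like an accepting one. Ramsey
theory will make these accepting executions agree on the final state of one
agent.

An \emph{arrangement} is a configuration whose agents are numbered. It is
\emph{legal} if the configuration is reachable from an input. A
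\emph{schedule} is a finite sequence of steps, each of which names an
initiator, a responder, and a choice of $f$ and $g$ in every game. We write
$Xu$ for the result of applying the schedule $u$ to $X$. A schedule acts on
each game separately. Given finitely many legal arrangements of the same size,
one schedule makes them all stable, since we can treat them one after another.

\medskip
\noindent\textbf{Case $\Delta\le0$.}
Let $y=\sigma+\tau$ and $S=S(y)$. A \emph{cycle} is a sequence $(c_n)$ in $S$,
indexed modulo some $2p$, for which every game is \emph{early} or \emph{late}.
Early means that $c_{n+1}$ and $c_{n+2}$ agree in that game for all even $n$.
Late means that $c_{n+1}$ and $c_n$ agree in it for all even $n$. For a cycle
$\gamma$, put $e(\gamma)=\sum_{n\ \rm odd}c_n-\sum_{n\ \rm even}c_n$.

Consider a transition $a_0b_0\to a_1b_1$ in $S$. Let the two agents go on
meeting with the same roles and the same $f$ and $g$, step $n$ being
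$a_nb_n\to a_{n+1}b_{n+1}$. In each game at most one player changes at each
step. A player that has just changed plays the chosen best response to an
opponent that has not moved, so it does not change at the next step. Hence, in
each game, the players change in turn until possibly both stop for ever.

It follows that $a_nb_{n+1}\to a_{n+2}b_{n+1}$ is a transition. Indeed it
coincides with step $n$ in the games where the responder does not change at
step $n$, and with step $n+1$ in the others. So $a_{n+2}\equiv a_n$. It also
follows that $2p$ consecutive terms of $(a_n)$, starting from a large even
index, form a cycle $\gamma$ whenever $p$ is a multiple of the ultimate period.
This cycle has $e(\gamma)\equiv p(a_1-a_0)$. In the same way $(b_n)$ gives a
cycle with $e(\gamma)\equiv p(b_1-b_0)\equiv-p(a_1-a_0)$. Fix one $p\ge2$ that
suits all transitions.

Call $q$ a \emph{$\tau$-state} if an agent with input $\tau$ can reach $q$ in
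an execution from a multiple of $y$. Summing along the history of that agent,
we get a finite family $\Gamma_q$ of cycles with
\[
p\tau\equiv pq+e_q,\qquad\mbox{where } e_q=\sum_{\gamma\in\Gamma_q}e(\gamma).
\]
By Proposition~\ref{prop:sat}, there are a multiple $z$ of $y$ and a
configuration $E$ such that
\begin{equation}\label{eq:legal}
z\reach E,\qquad z+p\tau\reach E+e_q+pq\quad\mbox{for every $\tau$-state }q .
\end{equation}
This remains true if we add to $z$ a multiple of $y$, and to $E$ a
configuration reachable from that multiple.

Let $\Gamma$ be the disjoint union of the $\Gamma_q$, and let $N$ be large in
terms of $|\Gamma|$, $p$ and $|Q|$. Enlarge $z$ and $E$ so that
$z_\tau\ge N_0|Q|$ and so that $E$ contains disjoint groups of $N$ agents, one
for each $\gamma=(c_n)\in\Gamma$. The group of $\gamma$ consists of $p-1$
agents in the states $c_2,c_4,\dots,c_{2p-2}$ and $N-p+1$ agents in the state
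$c_0$. For a family $U=(U_\gamma)$ of $(p-1)$-subsets of $[1,N]$, let $X_U$ be
the arrangement of $E$ in which $c_2,\dots,c_{2p-2}$ occupy, in this order,
the positions $U_\gamma$ of their group. The agents outside the groups are
placed independently of $U$.

Let $u$ make all $X_U$ stable. Then $X_Uu$ is $1$-stable and has at least
$N_0$ agents in some $\tau$-state $q_U$. By truncation, it remains $1$-stable
if we append $p$ agents in state $q_U$. Let $u'$ make all legal arrangements
of size $|z|+p$ stable. Color $U$ with the pair $(q_U,s_U)$, where $s_U$ is
the state of the first agent in $(X_Uu+pq_U)u'$. Note that $\omega(s_U)=1$.

There are at most $|Q|^2$ colors. For large $N$, the product Ramsey theorem
\cite{GRS} gives $p$-subsets $H_\gamma$ of $[1,N]$ such that all families with
$U_\gamma\subseteq H_\gamma$ for every $\gamma$ have the same color $(q,s)$.
Omitting the first or the last element of $H_\gamma$ places on $H_\gamma$ the
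word
\[
(c_0,c_2,\dots,c_{2p-2})\qquad\mbox{or}\qquad(c_2,\dots,c_{2p-2},c_0).
\]
Take one of these $X_U$, and write $(c_1,c_3,\dots,c_{2p-1})$ on $H_\gamma$
for each $\gamma\in\Gamma_q$. We obtain an arrangement $X$ of $E+e_q$. The new
word agrees with the first word above in the games that are late for $\gamma$,
and with the second in those that are early. So, in each game, $X$ agrees with
some $X_U$ of color $(q,s)$.

The first agent of $(Xu+pq)u'$ therefore agrees with $s$ in every game, and
has output $1$. But by \eqref{eq:legal}, $Xu+pq$ is reachable from $z+p\tau$,
so $(Xu+pq)u'$ is $0$-stable. This is a contradiction.

\medskip
\noindent\textbf{Case $\Delta>0$.}
Let $y=\sigma+\tau+\nu$. The \emph{margin} of an arrangement reached from a
specified input $x$ is $x_\sigma-x_\tau$. For each game $j$ we define two
legal arrangements $E_j$ and $E'_j$ of the same size, the second having the
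larger margin. Call game $j$ \emph{separating} if some weight of its own
protocol takes distinct values on the three letters.

If game $j$ is separating, let $E_j=\tau$ and $E'_j=\sigma$, two agents that
have not interacted. Suppose that it is not. A vector space over $\QQ$ is not
a union of three proper subspaces, so there are letters $\alpha\ne\beta$ on
which all its weights agree. By duality and Proposition~\ref{prop:sat}, two
inputs $z$ and $z+k(\alpha-\beta)$, with $k\ge1$, reach the same configuration
of game $j$. Their margins differ. Performing the same meetings in the
multi-protocol and renumbering the agents, we obtain $E_j$ and $E'_j$ that
agree in game $j$.

Taking several copies, we may assume that the margins of $E'_j$ and $E_j$
differ by the same $\mu>0$ for all $j$. Let $Z_0$ be the concatenation of all
the $E_j$, padded with input agents so as to have margin $-\mu$. Replacing
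$E_j$ by $E'_j$ in it gives an arrangement $Z_j$ of margin $0$.

For a word $i_1\dots i_N$ over $[0,h]$, take $Z_{i_1}\dots Z_{i_N}$ followed
by one agent with input $\nu$. This agent holds a pebble, which changes hands
whenever its holder takes part in a meeting. Apply one schedule that makes all
these arrangements stable, and color the word with the final state of the
holder of the pebble.

We claim that replacing letters $j$ by $0$ does not change coordinate $j$ of
the color. This is clear if game $j$ is not separating. Otherwise let $w$
separate the letters, and consider the agents of weight $w(\nu)$ in game $j$.
Initially they have the same positions and states in both executions. By
Proposition~\ref{prop:three}, weights are exchanged at every meeting. Moreover,
if exactly one participant has weight $w(\nu)$, and its state is $a$, then its
partner moves to $f(a)$ or $g(a)$ according to the roles alone. By induction,
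the agents of weight $w(\nu)$ keep the same positions and states in both
executions, and one of them holds the pebble. This proves the claim.

For large $N$, the Hales--Jewett theorem \cite{GRS} gives a word over
$[1,h]\cup\{*\}$, containing $*$, whose $h$ instances $*=1,\dots,h$ have the
same color $s$. They have margin $0$, so $\omega(s)=1$. By the claim, the
instance $*=0$ also has color $s$. Its margin is negative, a contradiction.
Theorem~\ref{th:multi} is proved.

\section{Ratio Predicates}\label{sec:ratio}

Changing one payoff of a zero-sum game is enough to compute majority. Take
$\Delta=-1$ and
\[
\begin{array}{c|rrrr}
A&\sigma&\tau&Y&N\\
\hline
\sigma&0&-2&-1&0\\
\tau&0&0&0&0\\
Y&1&-2&1&0\\
N&-2&1&-2&0
\end{array}
\qquad B=-A,\ \mbox{ except that } B(\sigma,\tau)=-2 .
\]
The nontrivial rules are $\sigma\tau\to NY$, $N\sigma\to Y\sigma$,
$Y\tau\to N\tau$ and $NY\to YY$. They act on configurations as the four-state
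majority protocol of \cite{Playing}. Theorem~\ref{th:ratio} says how this cost
grows with the ratio to be tested. We prove its lower bounds here; the
matching game is in Appendix~\ref{app:ratio}.

Apply Proposition~\ref{prop:weight} with $y=m\sigma+\tau$ and $\eta=-\sigma$.
After scaling, we get a weight $w$ that vanishes on $P$, with $w(\sigma)=1$
and $w(\tau)=-m$. Let $V=w(S)$ and $k=|V|$. Fix $f$ and $g$, and consider only
cells of $S^2$. In an $\tL$ cell the two new weights do not depend on how ties
are broken. In any other cell both agents keep their weights. So
$h\circ w$ is a weight vanishing on $P$ whenever $h:V\to\QQ$ satisfies
$h(0)=0$ and
\begin{equation}\label{eq:h}
h(w(f(a)))-h(w(a))=h(w(b))-h(w(g(b)))\quad\mbox{for all $\tL$ cells }(a,b).
\end{equation}
By Proposition~\ref{prop:weight}, these equations imply $h(-m)=-m\,h(1)$.

We use twice the following consequence of Cramer's rule. Suppose that a
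homogeneous integer system implies $X'=-mX$ for two of its unknowns, where
$m\ge2$, and has a solution with $X\ne0$. Then it has a minor of absolute
value at least $m$. Indeed, its solutions are spanned by integer vectors whose
nonzero entries are minors up to sign, and one of these vectors has $X\ne0$.

\medskip
\noindent\textbf{Cells of type $\tL$.}
Take the $h(v)$ with $v\ne0$ as unknowns; the identity map is a solution. In
each equation \eqref{eq:h} the absolute values of the coefficients sum to at
most $4$. If the rank is $\rho$, then $m\le4^\rho$. So both $k$ and the number
of $\tL$ cells are at least $\log_4m$.

\medskip
\noindent\textbf{Cells of type $\tW$.}
We may assume that $k\ge16$ and that there are fewer than $k^2/4$ such cells.
Choose one representative state for each value in $V$. By \eqref{eq:cons},
their $k\times k$ table has at most one $\tI$ per row and one $\tR$ per
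column, so it has more than $k^2/2$ cells of type $\tL$. Rows with fewer than
$k/4$ of these account for fewer than $k^2/4$, and so do columns. Hence some
$\tL$ cell $(a_0,b_0)$ has at least $k/4$ cells of type $\tL$ both in its row
and in its column. Put $c=w(f(a_0))-w(a_0)$.

Call a row $a\in S$ \emph{regular} if $f(a)\in S$ and $w(f(a))=w(a)+c$. Call a
column $b\in S$ regular if $g(b)\in S$ and $w(g(b))=w(b)-c$. The row of an
$\tL$ cell is regular exactly when its column is. So at least $k/4$
representative rows, and at least $k/4$ representative columns, are regular.
In the regular representative columns, an irregular row has no $\tL$, at most
one $\tI$ and at most one $\tR$. The symmetric statement holds for irregular
columns. If $s$ is the total number of irregular rows and columns, the number
of $\tW$ cells is thus at least
\begin{equation}\label{eq:W}
\tfrac12\,s\,(k/4-2)\ \ge\ sk/16 .
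\end{equation}
Moreover $s\ge1$. Otherwise iterating $f$ would give $c=0$, and every $h$
would satisfy \eqref{eq:h}.

Split $V$ into maximal arithmetic progressions of difference $c$ (singletons
if $c=0$). Let $n(v)\in[0,k-1]$ be the position of $v$ in its progression
$[v]$. We look for solutions of the form $h(v)=z_{[v]}+n(v)\kappa$; the
identity map is one. The unknowns are the $z_{[v]}$, $\kappa$, $X$ and $X'$.
The equations are \eqref{eq:h}, $h(0)=0$, $X=h(1)$ and $X'=h(-m)$.

Subtract $\kappa$ from both sides of \eqref{eq:h} if $c\ne0$. Each side is
then a linear form that depends only on the row, or only on the column, and
that is zero when this row or column is regular. The rank of the system is
therefore at most $s+3$. In each equation the coefficient of $\kappa$ has
absolute value at most $2k$, and the absolute values of the other coefficients
sum to at most $4$. Expanding minors along the column of $\kappa$, we get
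\[
m\ \le\ 2k(s+3)\,4^{s+3}\ \le\ k\,8^{s+3}.
\]
So $k\ge\sqrt m$, or $s+3\ge\frac16\log_2m$. Since $s\ge1$ and $k\ge\log_4m$,
the bound \eqref{eq:W} is $\Omega(\log^2m)$ in both cases.

\medskip
\noindent\textbf{Defect.}
If $\Delta\le0$, the payoffs of an $\tL$ cell have a negative sum. If
$\Delta>0$, those of a $\tW$ cell have a positive sum. In both cases the
defect is $\Omega(\log m)$.

\section{Conclusion}

On large populations, single zero-sum games compute the counting predicates
and nothing more. Playing several of them with a common threshold does not
recover the semilinear predicates. One outcome that is not zero-sum suffices
for majority, while testing the ratio $m$ takes $\Theta(\log m)$ of them.

We have not determined the exact power of zero-sum multi-protocols. We
conjecture that they also compute only counting predicates. Our arguments do
not exclude modulo predicates, and do not cover a variant in which the games
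have thresholds of different signs. It also remains to find which of the
predicates allowed by Theorem~\ref{th:pos} are computable with $\Delta>0$.

\appendix

\section{Proofs}

\subsection{A Game for Ratio Predicates}\label{app:ratio}

We prove the upper bound of Theorem~\ref{th:ratio}, for $m\ge2$. The binary
expansion of $m$ gives integers $1=s_0<\dots<s_r=m$, with $r\le2\log_2m$ and
$s_i=s_{i-1}+s_{j(i)}$ for some $j(i)\in\{0,i-1\}$. The states are:
\begin{itemize}
\item \emph{tokens} $\up_i$ ($0\le i<r$) and $\dn_i$ ($1\le i<r$), of weight
$s_i$;
\item a \emph{blank} $\langle q\rangle$ of weight $0$ for each token name $q$;
\item three states $Z$, $T$, $Y$, of weights $m$, $-m$, $0$ and outputs $1$,
$0$, $1$.
\end{itemize}
Each token and each blank comes in two versions, distinguished by their
output, which we write as a superscript. Put $\iota(\sigma)=\up_0^1$ and
$\iota(\tau)=T$, and read $\up_r$ as $Z$. The best responses are as follows;
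an omitted superscript is inherited from the argument.
\[
\begin{array}{|c|c|c|c|c|c|c|c|}
\hline
a&\up_0&\up_i\ (1\le i<r)&\dn_i&\langle q\rangle&T&Y&Z\\
\hline
f(a)&\up_1&\up_{i+1}&\up_{i-1}&&\langle\up_0\rangle^0&\langle\up_0\rangle^1&\\
g(a)&\langle\up_0\rangle&\langle\dn_i\rangle&\langle\up_{j(i)}\rangle&q&
\up_0^0&\up_0^1&Y\\
\hline
\end{array}
\]
The cells other than $\tW$ are, for all superscripts:
\begin{itemize}
\item type $\tL$: $(\up_{i-1},\up_{j(i)})$ for $1\le i\le r$,
$(\dn_i,\langle\up_{j(i)}\rangle)$ for $1\le i<r$, and $(T,Z)$;
\item type $\tR$: (blank, token), $(\up_i,\langle\dn_i\rangle)$ for
$1\le i<r$, $(\up_0,T)$, and $(\up_0,Y)$;
\item type $\tI$: ($T$, blank), ($Y$, blank), and $(T,Y)$.
\end{itemize}
Take $\Delta=0$, and give the payoffs $(0,0)$, $(1,-1)$, $(-1,1)$, $(-1,-1)$
to the types $\tW$, $\tI$, $\tR$, $\tL$. Then raise $B(a,f(a))$ and
$A(g(b),b)$ to $2$ wherever $f$ and $g$ are specified. This makes them the
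unique best responses. It gives the intended transitions, since for a player
who already plays the best response, staying and shifting are the same. The
game has $O(r)$ strategies, $O(r)$ cells of type $\tL$, defect $O(r)$, and
$O(r^2)$ cells in all.

The total weight is always $x_\sigma-mx_\tau$. The number of agents that are
tokens, blanks or $Z$ never decreases, and the sum of the positive weights
never increases. The two are initially equal. So there is a blank whenever
some token has weight at least $2$.

Using such a blank, we can split any token other than $\up_0$:
\[
\up_i+\mbox{blank}\ \to\ \up_i+\langle\dn_i\rangle\ \to\
\dn_i+\langle\dn_i\rangle,\qquad
\dn_i+\mbox{blank}\ \to\ \dn_i+\langle\up_{j(i)}\rangle\ \to\
\up_{j(i)}+\up_{i-1}.
\]
Hence we can always reach a configuration whose tokens are all $\up_0$.
Conversely, by induction on $i$, any $s_i$ tokens $\up_0$ can produce $\up_i$.
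So, as long as there is a $T$ and the positive weights sum to at least $m$, we
can obtain a $Z$ and cancel it against a $T$. From any reachable
configuration, do this as often as possible and then split all tokens.

If a $T$ remains, then $x_\sigma<mx_\tau$, and no $Z$ is present or can
appear. This $T$ turns every $Y$ into a blank, and gives output $0$ to all
tokens and blanks. The result is $0$-stable.

If no $T$ remains, then $x_\sigma\ge mx_\tau$. If $x_\tau=0$, no state with
output $0$ has ever appeared. Otherwise the last cancellation left a $Y$,
which only a $T$ could have removed. This $Y$ gives output $1$ to all tokens
and blanks. In both cases we reach a $1$-stable configuration.

\subsection{Small Populations}\label{app:small}

We show that some counting predicates are not computed on all inputs by any
single zero-sum game. Take $\ell\ge3$ letters. Consider the predicates that
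are arbitrary on the inputs made of three agents with distinct letters, and
equal to $[x_\sigma\ge2]$ elsewhere. These are $2^{\binom{\ell}{3}}$ counting
predicates. By Theorem~\ref{th:pos}, a zero-sum game computing one of them has
$\Delta\le0$.

Fix $f$ and $g$, and consider an input $\alpha+\beta+\gamma$. If the six cells
between its agents are $\tW$, the answer is $\omega(\alpha)$. Otherwise one
agent, say $\beta$, loses against another, say $\alpha$, which wins. This
leads to $\alpha+f(\alpha)+\gamma$ or to $\alpha+g(\alpha)+\gamma$, and these
configurations do not depend on $\beta$.

The predicate is therefore determined by the outputs of the letters, the types
of the cells between letters, and the stable outputs reached from at most
$2\ell^2$ configurations. This leaves $2^{O(\ell^2)}$ possibilities, which is
fewer than $2^{\binom{\ell}{3}}$ for large $\ell$.

\end{document}
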